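# A Short Proof of the Optimality Loss Bounds for Desirable Effort Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Efthymiou, Fedorova and Podimata bound the accuracy and welfare that a principal loses when his scoring rule must incentivize desirable effort fairly across groups. We give a one-page proof of their convex and nonconvex bounds. Its main step compares every rule with the zero rule, which removes the need to locate the constrained optimum. Several bounds improve along the way.

Two corrections to the original statement are necessary. Accuracy must mean negative squared distance to the ground truth, as it does in the original proofs and experiments. The polyhedral accuracy bound also needs an extra term when the ground truth lies outside the unit ball. One-dimensional counterexamples establish both points, and the extra term is sharp. Everything else is proved as stated or in a stronger form.

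## 1 Introduction

A scoring rule changes the behavior of the people it scores. Suppose a lender rewards timely repayment. Two groups of borrowers may respond unequally, because they face different costs or know different things about the rule. If a regulator caps this disparity, the lender may have to give up his preferred rule.

Efthymiou, Fedorova and Podimata [1] quantify the resulting loss. Their main result is a table of accuracy and welfare bounds for convex constraints [1, Table 1], together with an extension to a class of nonconvex constraints [1, Section 4 and Appendix A.3]. The longest proofs bound the distance between two optimizers and then convert it into a difference of objective values. We ask:

> **Q:** *Can the loss be bounded without estimating the distance between the optimizers?*

### 1.1 Our Contributions

**Comparison with the zero rule (Section 2).** Every structured feasible region in [1] contains the origin. The loss is therefore at most what a rule can gain over the zero rule, and that gain is read off by expanding a square (Lemma 2.2).

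**Convex constraints (Section 3).** This lemma, the triangle inequality and Cauchy–Schwarz give the whole table. They replace a two-case maximization over the ball, two KKT computations and a chain of projection estimates. The welfare constant $\sqrt2$ improves to $1$. We also obtain the table's ellipsoidal accuracy bound $2q(s'+s)$, for which the appendix of [1] derives only $2q(s'+2s)$.

**Nonconvex constraints (Section 4).** The same lemma bounds the cost of the convex restriction. In [1], this takes a projection lemma and five claims, one of which has five cases.

**What is false as printed.** The polyhedral accuracy bound can fail when $\lVert\mathbf w^\star\rVert>1$ (Example 3.1). We prove it for $\lVert\mathbf w^\star\rVert\le1$ and give a sharp correction otherwise. In addition, [1] defines accuracy through prediction error and then identifies it with $-\lVert\mathbf w-\mathbf w^\star\rVert^2$. These objectives differ, and the table fails for prediction error (Example 3.2). We prove the theorems for squared distance and treat prediction error in Proposition 3.2.

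### 1.2 Related work

**Strategic learning and fairness.** The model of [1] builds on strategic classification [2], the peer learning of Bechavod et al. [3], and the causal effort model of Efthymiou et al. [4]. Penn and Patty [5] and Fang et al. [6] study fairness of incentives and effort in other models. We know of no proof of the present bounds besides the one in [1].

**Proof ingredients.** The inner and outer ellipsoids of Section 4 come from [1], as does the use of Hoffman constants [7, 8]. Feasibility of the origin also appears there. In the welfare proof, it shows that the two optimizers are within distance $\sqrt2$. Bounding an optimal value by evaluating one feasible point is folklore. Our contribution is to observe that doing so at the origin already beats the longer estimates of [1], for both objectives.

## 2 Model

**Notation.** Norms and distances are Euclidean, and $\mathcal B(\rho)$ is the closed ball of radius $\rho$ about $\mathbf 0$. We write $\mathbb I$ for an indicator and $(\cdot)_+$ for the coordinatewise positive part. For a symmetric $Q\succ0$ with least eigenvalue $\lambda$, put

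$$\mathcal E(b):=\{\mathbf w:\mathbf w^\top Q\mathbf w\le b\},\qquad \lVert\mathbf v\rVert_{Q^{-1}}:=\lVert Q^{-1/2}\mathbf v\rVert.$$

### 2.1 Model Summary

We use the model of [1]. A principal deploys a linear rule $\mathbf w\in\mathcal B(1)\subseteq\mathbb R^d$. True quality is measured by a rule $\mathbf w^\star\in\mathbb R^d$. Throughout,

$$r:=\lVert\mathbf w^\star\rVert,\qquad \mathbf w':=\mathbf w^\star/\max\{r,1\},$$

so that $\mathbf w'$ is the point of $\mathcal B(1)$ nearest to $\mathbf w^\star$.

A stakeholder supplies a function $\Delta:\mathbb R^d\to\mathbb R$ that measures the discrepancy in desirable effort between two groups. For a tolerance $\beta>0$, the *$\beta$-fair space* and the *feasible region* are

$$\mathcal W:=\{\mathbf w:\Delta(\mathbf w)\le\beta\},\qquad \mathcal K:=\mathcal W\cap\mathcal B(1).$$

We assume $\mathcal K\neq\emptyset$, so that the principal's problem is feasible.

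### 2.2 Agents

An agent in group $g\in\{1,2\}$ draws features $\mathbf x\sim\mathcal D_g$ from a subspace with orthogonal projector $\Pi_g$. She sees the scores of peers whose features span that subspace, and estimates $\mathbf w$ by minimum-norm least squares.

Effort $\mathbf x_e$ moves her features to $\mathbf x'=\mathbf x+C\mathbf x_e$, where $C$ records causal spillovers. It costs $\frac12\mathbf x_e^\top A_g\mathbf x_e$, with $A_g\succ0$. She maximizes her estimated score minus this cost. Social welfare is $\mathtt{SW}(\mathbf w):=\sum_g\mathbb E_{\mathbf x\sim\mathcal D_g}\langle\mathbf w^\star,\mathbf x'\rangle$.

The following formulas are from [1, 3]. Appendix A.1 rederives them.

**Proposition 2.1.** *The effort of group $g$ is $\mathbf x_e^{(g)}(\mathbf w)=A_g^{-1}C^\top\Pi_g\mathbf w$. Consequently,*

$$\mathtt{SW}(\mathbf w)=\mathtt{SW}(\mathbf 0)+\langle\tilde{\mathbf w},\mathbf w\rangle,\qquad \tilde{\mathbf w}:=\sum_g(CA_g^{-1}C^\top\Pi_g)^\top\mathbf w^\star.$$

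### 2.3 The Principal's Problem

The principal's objective $\mathtt{OBJ}$ is either $\mathtt{SW}$ or

$$\mathtt{ACC}(\mathbf w):=-\lVert\mathbf w-\mathbf w^\star\rVert^2.$$

**Definition 2.1 (Gap and loss).** For nonempty bounded sets $\mathcal T\subseteq\mathcal S$, let

$$\mathrm{Gap}_{\mathtt{OBJ}}(\mathcal S,\mathcal T):=\sup_{\mathcal S}\mathtt{OBJ}-\sup_{\mathcal T}\mathtt{OBJ}\ \ge 0.$$

The *optimality loss* is $\mathrm{Loss}_{\mathtt{OBJ}}:=\mathrm{Gap}_{\mathtt{OBJ}}(\mathcal B(1),\mathcal K)$.

When the optima are attained, this is the loss studied in [1]. Our main tool is the following lemma, proved in Appendix A.1.

**Lemma 2.2 (Comparison with the zero rule).** *If $\mathbf 0\in\mathcal T\subseteq\mathcal S\subseteq\mathcal B(\rho)$, then*

$$\mathrm{Gap}_{\mathtt{ACC}}(\mathcal S,\mathcal T)\le\mathbb I_{\mathbf w^\star\notin\mathcal T}\min\{r^2,2r\rho\},\qquad \mathrm{Gap}_{\mathtt{SW}}(\mathcal S,\mathcal T)\le\rho\lVert\tilde{\mathbf w}\rVert.$$

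## 3 Convex Fairness Constraints

Three geometries are singled out in [1].

**Property 3.1 (Feasible polyhedron).** $\mathcal K=\{\mathbf w:M\mathbf w\le\beta\mathbf 1\}$ for some matrix $M$.

**Property 3.2 ($\beta$-fair ellipsoid).** $\mathcal W=\mathcal E(\beta)$ for some $Q\succ0$.

**Property 3.3 (Feasible ellipsoid).** $\mathcal K=\mathcal E(\beta)$ for some $Q\succ0$.

The polyhedral bound is stated in terms of a *Hoffman constant* $H(M)$. By definition, this is a number such that

$$\operatorname{dist}(\mathbf z,\{\mathbf w:M\mathbf w\le\mathbf b\})\le H(M)\lVert(M\mathbf z-\mathbf b)_+\rVert \tag{1}$$

for every $\mathbf z$ and every $\mathbf b$ for which the polyhedron is nonempty. Hoffman [7] proved that such a number exists for every $M$. Our proof uses only the definition. Under Property 3.1, put

$$h:=H(M)\lVert(M\mathbf w'-\beta\mathbf 1)_+\rVert.$$

**Theorem 3.1 (Optimality loss).**

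**(a)** *For any nonempty $\mathcal K$,*
$$\mathrm{Loss}_{\mathtt{ACC}}\le4\max\{r,1\},\qquad \mathrm{Loss}_{\mathtt{SW}}\le2\lVert\tilde{\mathbf w}\rVert.$$

**(b)** *If $\mathbf 0\in\mathcal K$, and in particular under any of Properties 3.1–3.3,*
$$\mathrm{Loss}_{\mathtt{ACC}}\le\mathbb I_{\mathbf w^\star\notin\mathcal K}\min\{r^2,2r\},\qquad \mathrm{Loss}_{\mathtt{SW}}\le\lVert\tilde{\mathbf w}\rVert.$$

**(c)** *Under Property 3.1,* $\ \mathrm{Loss}_{\mathtt{ACC}}\le h^2+2(r-1)_+h$.

**(d)** *Under Property 3.3,* $\ \mathrm{Loss}_{\mathtt{SW}}=\lVert\tilde{\mathbf w}\rVert-\sqrt\beta\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}$.

The proof is in Appendix A.2. Table 1 shows how the theorem covers each entry of [1, Table 1].

| Hypothesis | Accuracy bound in [1] | Follows from | Welfare bound in [1] | Follows from |
|---|---|---|---|---|
| $\mathcal K$ convex | $4\max\{r,1\}$ | (a) | $2\lVert\tilde{\mathbf w}\rVert$ | (a) |
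| Property 3.1 | $h^2$ | (c) if $r\le1$; can fail if $r>1$ | $\sqrt2\lVert\tilde{\mathbf w}\rVert$ | (b) |
| Property 3.2 | $4\max\{r,1\}$ | (a) | $\sqrt2\lVert\tilde{\mathbf w}\rVert$ | (b) |
| Property 3.3 | $2q(s'+s)$ | (b) and (2) | $\lVert\tilde{\mathbf w}\rVert-\sqrt\beta\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}$ | (d) |

*Table 1: The bounds of [1]. Here $s=\sqrt{\beta/\lambda}$, $\;q=\mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}(r+s)$ and $s'=\mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}(\min\{r,1\}+s)$.*

For the last row, dropping every occurrence of $s$ gives

$$2q(s'+s)\ \ge\ \mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}\,2r\min\{r,1\}\ \ge\ \mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}\min\{r^2,2r\}. \tag{2}$$

**Why are the two corrections needed?** A single instance of the model explains both.

**Example 3.1 (The extra term in (c) is necessary and sharp).** Take $d=1$, $C=\Pi_1=\Pi_2=1$, $A_1=\frac12$, $A_2=1$ and $\beta=\frac12$. The two efforts are $2w$ and $w$. With unit desirability, the absolute-difference discrepancy of [1] is $\Delta(w)=|w|$.

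Thus $\mathcal K=\mathcal W=[-\frac12,\frac12]$, and all three properties hold, with $M=(1,-1)^\top$ and $Q=2$. A point outside a nonempty interval violates exactly one endpoint constraint, by exactly its distance to the interval. Hence $H(M)=1$.

For $w^\star=r>1$ we have $w'=1$ and $h=\frac12$, so

$$\mathrm{Loss}_{\mathtt{ACC}}=(r-\tfrac12)^2-(r-1)^2=r-\tfrac34=h^2+2(r-1)h>h^2.$$

The loss is unbounded in $r$, so no larger choice of $H(M)$ repairs the bound $h^2$. The proof of Bound C in [1] applies the triangle inequality to squared norms, which omits the cross term.

**Example 3.2 (Prediction error is a different objective).** Accuracy is first defined in [1] as $-\mathtt{ERR}$, where

$$\mathtt{ERR}(\mathbf w):=\sum_g\mathbb E_{\mathbf x\sim\mathcal D_g}\big[\langle\mathbf w^\star-\mathbf w,\mathbf x'\rangle^2\big].$$

In the instance above, take $w^\star=1$ and let $x=\pm\sigma$ with equal probability in both groups. Then

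$$\mathtt{ERR}(w)=(1-w)^2(2\sigma^2+5w^2).$$

This vanishes at $w=1$ and is at least $\sigma^2/2$ on $\mathcal K$. No entry of Table 1 depends on $\sigma$. For large $\sigma$, all four accuracy entries therefore fail for $-\mathtt{ERR}$.

A bound for prediction error must thus involve the scale of the features. Comparison with the zero rule supplies one.

**Proposition 3.2 (Prediction error).** *If $\mathbf 0\in\mathcal K$ and $\Sigma:=\sum_g\mathbb E_{\mathbf x\sim\mathcal D_g}[\mathbf x\mathbf x^\top]$ is finite, then*

$$\inf_{\mathcal K}\mathtt{ERR}-\inf_{\mathcal B(1)}\mathtt{ERR}\le\mathbb I_{\mathbf w^\star\notin\mathcal K}\;\mathbf w^{\star\top}\Sigma\,\mathbf w^\star.$$

In particular, if $\Sigma\preceq I$ and $r\le1$, the accuracy bound in Theorem 3.1(b) also holds for prediction error.

## 4 Nonconvex Fairness Constraints

To model asymmetric notions of fairness, [1] introduces the following class.

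**Definition 4.1 (The class $\mathcal F$).** We write $\mathcal W\in\mathcal F$ if $\Delta(\mathbf w)=\mathbf w^\top Q\mathbf w-f(\mathbf w)$, where $Q\succ0$, $\beta\le\lambda$, $f\ge0$, $f(\mathbf 0)=0$, and $f$ is $L$-Lipschitz on $\mathcal W$. We put $D:=\sup_{\mathbf w\in\mathcal W}\lVert\mathbf w\rVert$.

The principal can avoid nonconvex optimization by restricting himself to $\mathcal E(\beta)$. There are then two quantities to bound: the loss due to fairness, and the further loss due to the restriction.

**Theorem 4.1 (Nonconvex loss and restriction loss).** *Let $\mathcal W\in\mathcal F$, and set*

$$b:=\beta+L\min\{D,1\},\qquad \rho:=\min\{1,\sqrt{b/\lambda}\}.$$

*Then $\mathcal E(\beta)\subseteq\mathcal K$, and*

$$\begin{aligned}
\mathrm{Loss}_{\mathtt{ACC}}&\le\mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}\min\{r^2,2r\},\\
\mathrm{Loss}_{\mathtt{SW}}&\le\lVert\tilde{\mathbf w}\rVert-\sqrt\beta\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}},\\
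\mathrm{Gap}_{\mathtt{ACC}}(\mathcal K,\mathcal E(\beta))&\le\mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}\min\{r^2,2r\rho\},\\
\mathrm{Gap}_{\mathtt{SW}}(\mathcal K,\mathcal E(\beta))&\le\min\big\{\lVert\tilde{\mathbf w}\rVert,\sqrt b\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}\big\}-\sqrt\beta\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}.
\end{aligned}$$

The proof is in Appendix A.3.

**How do these compare with the original bounds?** Each line implies its counterpart in [1, Appendix A.3]. The welfare bounds there are the same, with $\beta+LD\ge b$ in place of $b$. The two accuracy bounds there are

$$2q(s'+2s)\qquad\text{and}\qquad 2q\Big(3s+\min\big\{1,r,\sqrt{(\beta+LD)/\lambda}\big\}\Big).$$

The first is at least ours by (2). The second is at least $\mathbb I_{\mathbf w^\star\notin\mathcal E(\beta)}\,2r\min\{r,\rho\}$, and hence also at least ours.

## 5 Discussion

**What the bounds measure.** The ellipsoidal accuracy guarantees of [1] follow from two facts alone: the zero rule is fair, and nothing is lost when the ground truth is feasible. Their dependence on the radius $s$ can be removed. The shape of the constraint enters quantitatively through the Hoffman bound, the welfare formula for ellipsoids and the outer radius $\rho$.

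**Future directions.** Proposition 3.2 does not improve as $\mathcal K$ approaches $\mathbf w^\star$. Sharp tolerance-dependent bounds for prediction error would be useful. That objective is quartic in $\mathbf w$, because the agents' features move with the rule.

## A Supplemental Material

### A.1 Supplemental material for Section 2

**Proof of Proposition 2.1.** The rules that fit the peers' scores exactly form the affine space $\mathbf w+\ker\Pi_g$, whose shortest element is $\Pi_g\mathbf w$. The agent therefore maximizes the strictly concave function

$$\mathbf x_e\mapsto\langle\Pi_g\mathbf w,\mathbf x+C\mathbf x_e\rangle-\tfrac12\mathbf x_e^\top A_g\mathbf x_e.$$

Its gradient vanishes at $A_g^{-1}C^\top\Pi_g\mathbf w$. Substituting this effort into $\mathtt{SW}$ gives the second formula. ∎

**Proof of Lemma 2.2.** Since $\mathbf 0\in\mathcal T$, each gap is at most $\sup_{\mathcal S}\mathtt{OBJ}-\mathtt{OBJ}(\mathbf 0)$. For $\mathbf w\in\mathcal S$,

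$$\mathtt{ACC}(\mathbf w)-\mathtt{ACC}(\mathbf 0)=r^2-\lVert\mathbf w-\mathbf w^\star\rVert^2=2\langle\mathbf w^\star,\mathbf w\rangle-\lVert\mathbf w\rVert^2.$$

The middle expression is at most $r^2$, and the last is at most $2r\rho$. If $\mathbf w^\star\in\mathcal T$, the accuracy gap is zero, because $\mathbf w^\star$ maximizes $\mathtt{ACC}$ on $\mathbb R^d$. Finally, $\mathtt{SW}(\mathbf w)-\mathtt{SW}(\mathbf 0)=\langle\tilde{\mathbf w},\mathbf w\rangle\le\rho\lVert\tilde{\mathbf w}\rVert$. ∎

### A.2 Supplemental material for Section 3

**Proof of Theorem 3.1.**

*Parts (a) and (c).* Let $\delta:=(r-1)_+=\lVert\mathbf w^\star-\mathbf w'\rVert$. For any $t\ge\operatorname{dist}(\mathbf w',\mathcal K)$, the triangle inequality gives

$$\mathrm{Loss}_{\mathtt{ACC}}=\operatorname{dist}(\mathbf w^\star,\mathcal K)^2-\delta^2\le(\delta+t)^2-\delta^2=t^2+2\delta t.$$

We may take $t=2$, the diameter of $\mathcal B(1)$, which gives $4+4\delta=4\max\{r,1\}$. Under Property 3.1 we may take $t=h$ by (1), which gives (c). The welfare bound in (a) holds because $|\langle\tilde{\mathbf w},\mathbf w\rangle|\le\lVert\tilde{\mathbf w}\rVert$ on $\mathcal B(1)$.

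*Part (b).* Apply Lemma 2.2 with $\mathcal T=\mathcal K$, $\mathcal S=\mathcal B(1)$ and $\rho=1$. Each of the three properties gives $\mathbf 0\in\mathcal K$, since $\beta>0$.

*Part (d).* For any $b>0$, the substitution $\mathbf y=Q^{1/2}\mathbf w$ and Cauchy–Schwarz give

$$\max_{\mathbf w\in\mathcal E(b)}\langle\tilde{\mathbf w},\mathbf w\rangle=\max_{\lVert\mathbf y\rVert\le\sqrt b}\langle Q^{-1/2}\tilde{\mathbf w},\mathbf y\rangle=\sqrt b\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}. \tag{3}$$

Take $b=\beta$ and subtract this from $\lVert\tilde{\mathbf w}\rVert$, the maximum over $\mathcal B(1)$. ∎

**Proof of Proposition 3.2.** No agent moves under the zero rule, so $\mathtt{ERR}(\mathbf 0)=\mathbf w^{\star\top}\Sigma\,\mathbf w^\star$. Also $\mathtt{ERR}\ge0=\mathtt{ERR}(\mathbf w^\star)$. Bound $\inf_{\mathcal K}\mathtt{ERR}$ by the value at $\mathbf w^\star$ if that rule is feasible, and by the value at $\mathbf 0$ otherwise. ∎

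### A.3 Supplemental material for Section 4

**Proof of Theorem 4.1.** If $\mathbf w\in\mathcal E(\beta)$, then $\Delta(\mathbf w)\le\beta$ because $f\ge0$. Moreover $\lambda\lVert\mathbf w\rVert^2\le\beta\le\lambda$, so $\mathbf w\in\mathcal K$. In particular, $\mathbf 0\in\mathcal W$.

If $\mathbf w\in\mathcal K$, the Lipschitz condition between $\mathbf 0$ and $\mathbf w$ gives

$$\lambda\lVert\mathbf w\rVert^2\le\mathbf w^\top Q\mathbf w\le\beta+f(\mathbf w)\le\beta+L\lVert\mathbf w\rVert\le b.$$

Hence

$$\mathbf 0\in\mathcal E(\beta)\subseteq\mathcal K\subseteq\mathcal E(b)\cap\mathcal B(1)\subseteq\mathcal B(\rho).$$

In particular, $\mathrm{Loss}_{\mathtt{OBJ}}\le\mathrm{Gap}_{\mathtt{OBJ}}(\mathcal B(1),\mathcal E(\beta))$. The two accuracy bounds now follow from Lemma 2.2 with $\mathcal T=\mathcal E(\beta)$, taking first $\mathcal S=\mathcal B(1)$ and then $\mathcal S=\mathcal K$.

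By the same inclusions and (3),

$$\sqrt\beta\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}=\max_{\mathbf w\in\mathcal E(\beta)}\langle\tilde{\mathbf w},\mathbf w\rangle\le\sup_{\mathbf w\in\mathcal K}\langle\tilde{\mathbf w},\mathbf w\rangle\le\min\big\{\lVert\tilde{\mathbf w}\rVert,\sqrt b\,\lVert\tilde{\mathbf w}\rVert_{Q^{-1}}\big\},$$

which gives both welfare bounds. ∎
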